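# Powell's Penalty Strategy for Problems with No Feasible Point

Claude

*Autonomous unpublished manuscript*

In the penalty algorithms of Powell (1969) and Fletcher (1975) each constraint has its own penalty parameter, which is multiplied by ten when that constraint is badly violated. This paper asks how close such algorithms come to the least possible maximum violation when the $m$ constraints are inconsistent. All minimizations are assumed to be exact and global. For a convex objective function and linear equality constraints the algorithms come within a factor $4\sqrt{10}$, whatever the value of $m$, and no smaller constant will do. A single penalty parameter can lose a factor of order $\sqrt m$ on the same problems. The bound $4\sqrt{10}$ extends to all convex problems if the multipliers stay bounded. If they do not, Fletcher's algorithm can lose a factor of order $(m/\log m)^{1/2}$ from suitable starting values. For non-convex problems with fixed multipliers, the threshold above which the loop that increases the parameters must terminate is found exactly for every $m$.

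## 1. Introduction

Fletcher (1975), building on work of Powell (1969), Hestenes (1969) and Rockafellar (1973), treats the problem

$$\text{minimize } F(x),\ x\in X,\quad\text{subject to } c_i(x)=0\ \text{ or }\ c_i(x)\geqslant 0,\quad i=1,\dots,m, \tag{1.1}$$

by minimizing a penalty function which can be written

$$\Psi(x,\lambda,S)=F(x)-\lambda^Tu+\tfrac12u^TSu. \tag{1.2}$$

Here $S$ is diagonal with elements $\sigma_i>0$, and $u_i=c_i(x)$ for an equation, whilst $u_i=\min(c_i(x),\lambda_i/\sigma_i)$ for an inequality. Usually $X=R^n$, but $X$ may also represent constraints which are kept out of the penalty term. The value of $u$ at the minimizer will be called the *residual* $u(\lambda,S)$. Its maximum norm $\|u\|$ bounds the constraint violation there. Without its stopping test, Fletcher's algorithm (his (4.4)) is as follows.

> Choose $\lambda$ and $S$, and set $K=\infty$. (1.3)
>
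> (i) Find $u=u(\lambda,S)$ and $I=\{i:|u_i|\geqslant K/4\}$.
>
> (ii) If $\|u\|\geqslant K$ (a *failure*), restore the $\lambda$ with which the latest success was obtained, multiply $\sigma_i$ by 10 for $i\in I$, and go to (i).
>
> (iii) Otherwise (a *success*) replace $\lambda$ by $\lambda-Su$. If $\|u\|>K/4$, also multiply $\sigma_i$ by 10 for $i\in I$. Set $K=\|u\|$ and go to (i).

Powell's algorithm (Fletcher's (4.2)) differs only after a success with $\|u\|>K/4$. It then changes $\lambda$ alone if the previous minimization was followed by an increase of $S$, and otherwise it changes $S$ alone.

Fletcher remarks that when there is no feasible point, $K$ decreases without tending to zero, and that the points found solve perturbed versions of (1.1). It is natural to ask how the limit $K_\infty$ of $K$ compares with the best that could be achieved. This is the number $\kappa$, the infimum over $X$ of the largest constraint violation. Clearly $K_\infty\geqslant\kappa$.

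Infeasible convex problems are now well understood when $S=\sigma I$. Chiche & Gilbert (2016), Dai & Zhang (2023) and Andrews, Carpentier & Taylor (2025) show under various conditions that the residuals tend to the shift of least *Euclidean* norm which makes the problem feasible. This shift can be poor in the maximum norm. For example, take $m-1$ copies of the equation $1-x/\sqrt{m-1}=0$ together with $1+x=0$. Then $\kappa=1$, but the least squares residual of the last equation is $\frac12(1+\sqrt{m-1})$. Andrews, Carpentier & Sathya (2026) allow two penalty parameters, which follow prescribed sequences so as to give priority to one group of constraints. None of these results applies to (1.3), in which the residuals themselves determine the weights.

The closest earlier work comes from Chebyshev approximation by reweighted least squares, which goes back to Lawson (1961). Developing ideas of Christiano *et al.* (2011), Ene & Vladu (2019) multiply each weight whose residual is too large by the squared ratio of that residual to a target value. This solves linear Chebyshev problems to any relative accuracy. Their analysis compares the growth of the least squares minimum with that of the sum of the weights, and the same device is used in Section 2. They are not concerned with a fixed factor such as ten, nor with objective functions or multipliers.

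In Section 2 it is shown that $K_\infty\leqslant4\sqrt{10}\,\kappa$ for convex problems, provided that the multipliers are bounded or the constraints are linear equations on $R^n$. Section 3 shows that this constant is best possible even for linear equations. Section 4 shows that the proviso cannot be dropped for (1.3), because the correction of $\lambda$ can destroy every bound that is independent of $m$. Non-convex problems are considered in Section 5.

It is assumed throughout that each minimization attains a global minimum, whose value is written $\Psi(\lambda,S)$. Let $p(v)$ be the infimum of $F$ over those $x\in X$ with $c_i(x)=v_i$ for the equations and $c_i(x)\geqslant v_i$ for the inequalities. Then

$$\Psi(\lambda,S)=\min_v\{p(v)-\lambda^Tv+\tfrac12v^TSv\},\qquad \kappa=\inf\{\|v\|:p(v)<\infty\}, \tag{1.4}$$

and the minimum is attained at $u(\lambda,S)$. The problem is *convex* if $X$ and $F$ are convex, the equations are linear and the other $c_i$ are concave. In this case $p$ is convex and the residual is unique. A subscript $t$ counts minimizations, and $W_t$ is the trace of $S_t$.

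## 2. Bounds for Convex Problems

The bounds come from estimating $\Psi(\lambda,S)$ from both sides. By (1.4), for every $v$,

$$\Psi(\lambda,S)\leqslant p(v)-\lambda^Tv+\tfrac12\|v\|^2\operatorname{tr}S. \tag{2.1}$$

The following estimate goes the other way. For linear equations with $F=0$ and $\lambda=\lambda'=0$ it is Lemma 4.3 of Ene & Vladu (2019).

**Lemma 1.** *If the problem is convex and $u=u(\lambda,S)$, then*

$$\Psi(\lambda',S')-\Psi(\lambda,S)\geqslant\tfrac12\sum_i\left\{\sigma_iu_i^2-\frac{(\sigma_iu_i+\lambda_i'-\lambda_i)^2}{\sigma_i'}\right\}. \tag{2.2}$$

*Proof.* By (1.4), $\lambda^+=\lambda-Su$ is a subgradient of $p$ at $u$. Hence for all $v$

$$p(v)-\lambda^{+T}v\geqslant p(u)-\lambda^{+T}u=\Psi(\lambda,S)+\tfrac12u^TSu.$$

Add $(\lambda^+-\lambda')^Tv+\frac12v^TS'v$ to both sides and minimize over $v$. □

It is convenient to begin with $\lambda$ fixed. For a threshold $T>0$ and a factor $\rho>1$, consider the loop

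$$\text{find }u=u(\lambda,S);\quad\text{stop if }\|u\|<T;\quad\text{multiply }\sigma_i\text{ by }\rho\text{ whenever }|u_i|\geqslant T;\quad\text{repeat.} \tag{2.3}$$

Once $\lambda$ has been restored, a run of failures in (1.3) follows this loop with $\rho=10$ and $T=K/4$. With $T=K$ it is the inner loop of Fletcher's Newton-like algorithm (his (4.7)).

**Theorem 1.** *For a convex problem the loop (2.3) terminates whenever $T>\sqrt\rho\,\kappa$. In fact, for every $v$ with $p(v)<\infty$,*

$$(T^2/\rho-\|v\|^2)\,W_t\leqslant 2\{p(v)-\lambda^Tv-\Psi(\lambda,S_1)\}+T^2W_1/\rho. \tag{2.4}$$

*Proof.* Let $I$ index the parameters increased at step $t$, so that $W_{t+1}-W_t=(\rho-1)\sum_I\sigma_i$. By Lemma 1,

$$\Psi(\lambda,S_{t+1})-\Psi(\lambda,S_t)\geqslant\tfrac12(1-1/\rho)\sum_I\sigma_iu_i^2\geqslant\frac{T^2}{2\rho}(W_{t+1}-W_t). \tag{2.5}$$

Summing and using (2.1) gives (2.4). If $T>\sqrt\rho\,\kappa$, then $v$ can be chosen to make the coefficient of $W_t$ positive. Thus $W_t$ is bounded, and only finitely many increases can occur. □

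In the complete algorithms $\lambda$ may change infinitely often, and the extra terms in (2.2) must be controlled.

**Theorem 2.** *Let Powell's or Fletcher's algorithm be applied to a convex problem, from any initial $\lambda$ and $S$. Then*

$$K_\infty\leqslant4\sqrt{10}\,\kappa \tag{2.6}$$

*if either (a) the vectors $\lambda_t$ are bounded, or (b) $X=R^n$ and all the constraints are linear equations.*

*Proof.* It may be assumed that $T=K_\infty/4$ is positive. Then only finitely many successes have $\|u\|\leqslant K/4$. After the last of them, the set $I$ in step (i) is never empty, and at least one of any two consecutive minimizations is followed by an increase of $S$. Therefore $\det S_t$, and hence $W_t$, grows at least geometrically.

Consider case (a). Let $I_t$ index the parameters actually increased after minimization $t$, so that $|u_i|\geqslant T$ on $I_t$. The $\sigma_i$ are bounded away from zero, so Lemma 1 gives

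$$\Psi(\lambda_{t+1},S_{t+1})-\Psi(\lambda_t,S_t)\geqslant\frac{T^2}{20}(W_{t+1}-W_t)+\frac9{20}\sum_{I_t}\sigma_i(u_i^2-T^2)-C(1+\|u\|),$$

where $C$ is independent of $t$.

The last two terms together are bounded below. This is clear when $\|u\|$ is less than the first finite value of $K$. Otherwise the minimization (if $t>1$) is a failure, so the index of the largest $|u_i|$ belongs to $I_t$. The sum is then at least a fixed positive multiple of $\|u\|^2-T^2$, which dominates the linear term.

It follows that $\Psi(\lambda_t,S_t)\geqslant T^2W_t/20-O(t)$. Compare this with (2.1), divide by $W_t$ and let $t\to\infty$. The result is $T^2\leqslant10\|v\|^2$ whenever $p(v)<\infty$, which is (2.6).

In case (b), $p$ is finite precisely on an affine set. Let $P$ be the orthogonal projection onto the parallel subspace. Replacing $\lambda$ by $P\lambda$ changes the function in (1.4) by a constant, and so leaves the residual unaltered. The argument for (a) therefore applies if the vectors $P\lambda_t$ are bounded.

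Apart from the initial vector, every $\lambda_t$ is a vector $\lambda-Su$ formed at a success. It is thus a subgradient of $p$ at a point $u$ in a fixed bounded set, and $P\lambda_t$ is a subgradient of the restriction of $p$ to the affine set. A finite convex function has bounded subgradients on bounded sets, and the theorem follows. □

The proof of (a) does not depend on how the $\lambda_t$ are generated. So (2.6) holds for all convex problems if each new $\lambda$ is projected onto a fixed box, as in the safeguarded methods of Andreani *et al.* (2008).

## 3. Optimality of the Constant

It might be thought that (2.6) is crude, since near equality in (2.1) requires most residuals to be close to $\kappa$. In this section it is shown that nothing has been lost.

**Theorem 3.** *Let $\rho>1$ and $\beta<\sqrt\rho$. There is an inconsistent system of linear equations, with $F=0$ and $X=R^n$, and a threshold $T>\beta\kappa$, for which the loop (2.3) with $\lambda=0$ and initial matrix $S=I$ never terminates. If $\rho=10$, the system can be chosen so that both Powell's and Fletcher's algorithms, started from $\lambda=0$ and $S=I$, give $K_\infty>4\beta\kappa$.*

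The idea is to place the equations round a circle and to let a narrow wave travel round it. As the wave arrives, a residual rises from about 1 to nearly $\sqrt\rho$. Its parameter is then increased, whereupon the residual drops to about $1/\sqrt\rho$ and slowly recovers.

Let $N$ be a large integer and $r=\rho^{1/N}$. Put $s(a)=r^a$ for $0\leqslant a<N$, extended with period $N$. A *profile* is a real function $h$ on the integers with period $N$. It is *admissible* if $|h(0)|>T>|h(a)|$ for all $a\not\equiv0$. Define

$$Z_h(j)=\sum_{a=0}^{N-1}s(a)h(a)\{h(a+j)-h(a)\}. \tag{3.1}$$

**Lemma 2.** *Let finitely many admissible profiles $h_l$ and weights $w_l>0$ satisfy $\sum_lw_lZ_{h_l}(j)=0$ for all $j$. Then there is an inconsistent linear system, and an initial $S$, for which (2.3) with $F=0$ and $\lambda=0$ never terminates. Every residual has norm $\max_l|h_l(0)|$, and $\kappa$ is at most the largest absolute value of the mean of an $h_l$.*

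*Proof.* Index the equations by pairs $(l,i)$ with $0\leqslant i<N$. Let $u_t$ have components $h_l(i-t)$, and let $S_t$ have diagonal elements $w_lr^ts(i-t)$. Take $c(x)$ to be an affine parametrization of the affine hull of $u_0,\dots,u_{N-1}$. Since

$$u_t^TS_t(u_{t-j}-u_t)=r^t\sum_lw_lZ_{h_l}(j)=0\quad\text{for all }j,$$

the non-zero vector $u_t$ minimizes $v^TS_tv$ on this hull. Thus $u_t=u(0,S_t)$.

By admissibility, the parameters increased are those with $i\equiv t$, and this changes $S_t$ into $S_{t+1}$. Finally the average of the $u_t$ lies in the hull, which gives the bound on $\kappa$. □

The next lemma supplies the wave. Write $\xi_\nu=2\pi\nu/N$, and let $\operatorname{var}E$ be the sum of $|E(j+1)-E(j)|$ over one period.

**Lemma 3.** *Let $1<\alpha<\sqrt\rho$. There are a number $T\in(1,\alpha)$, as close to $\alpha$ as desired, and a smooth, even, strictly positive function $\Lambda$ of period $2\pi$, with the following property. For each $N$ there is a profile $h$ of mean 1 such that*

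$$Z_h(j)=\frac1N\sum_{\nu=1}^{N-1}\Lambda(\xi_\nu)(1-\cos j\xi_\nu)+E(j), \tag{3.2}$$

*where as $N\to\infty$*

$$h(0)\to\alpha,\qquad\limsup\,\max_{a\not\equiv0}|h(a)|<T,\qquad\operatorname{var}E\to0.$$

*Proof.* The wave is first constructed on the whole line. Choose $0<q_1<q_2<1$ with $1-q_1=\alpha(1-q_2)$, so close to 1 that $\alpha^2q_2/q_1<\rho$. Choose $T$ with $1+(\alpha-1)q_1<T<\alpha$. Define

$$g(a)=(\alpha-1)q_1^a,\quad s_\infty(a)=1\qquad(a\geqslant0),$$

$$g(a)=-(1-1/\alpha)q_2^{-a-1},\quad s_\infty(a)=\rho\qquad(a<0),$$

and note that $\sum g(a)=0$. Put $f=s_\infty(1+g)$ and $d(a)=f(a-1)-f(a)$.

For $z=e^{i\xi}$ let $\phi=\alpha(1-q_2z)/(1-q_1z)$. Then $\phi-1=(\alpha-1)(1-z)/(1-q_1z)$, and summing geometric series gives

$$\sum_{a\geqslant0}g(a)z^a=\frac{\phi-1}{1-z},\qquad\sum_{a<0}g(a)z^a=\frac{1-1/\bar\phi}{1-z}.$$

Consequently

$$\sum_ag(a)z^a=\frac{|\phi|^2-1}{(1-z)\bar\phi},\qquad\sum_ad(a)z^a=\frac{\rho-|\phi|^2}{\bar\phi}. \tag{3.3}$$

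The identity $|1-qz|^2=(1-q)^2+q|1-z|^2$ shows that

$$\frac{|\phi|^2-1}{|1-z|^2}=\frac{\alpha^2q_2-q_1}{|1-q_1z|^2}>0,\qquad|\phi|^2\leqslant\alpha^2q_2/q_1<\rho.$$

Hence the function

$$\Lambda(\xi)=\frac{(\rho-|\phi|^2)(|\phi|^2-1)}{|\phi|^2\,|1-z|^2}$$

is smooth, even and strictly positive. If $\Lambda_j$ are its Fourier coefficients, then (3.3) and Parseval's formula give

$$\sum_ad(a)g(a+j)=\frac1{2\pi}\int_0^{2\pi}\Lambda(\xi)(1-\bar z)z^{-j}\,d\xi=\Lambda_j-\Lambda_{j+1}. \tag{3.4}$$

The line is now wrapped round the circle. For a summable sequence write $g_N(a)=\sum_kg(a+kN)$, and take $h=1+g_N$. This has mean 1, and the assertions about its values follow from the formulae for $g$. By (3.1),

$$Z_h(j+1)-Z_h(j)=\sum_{a=0}^{N-1}\tilde d(a)g_N(a+j),\qquad\tilde d(a)=(sh)(a-1)-(sh)(a). \tag{3.5}$$

Let $\delta_k$ denote the profile which is 1 at $a\equiv k$ and 0 elsewhere. Then

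$$s(a-1)-s(a)=-(1-1/r)s(a)+(\rho-1)\delta_0(a)/r.$$

Also the $l_1$ norm over a period of $sg_N-(s_\infty g)_N$ is at most $\sum_b|s(b)-s_\infty(b)|\,|g(b)|$, which tends to zero by dominated convergence. Therefore

$$\tilde d=d_N-(1-1/r)s+\text{a remainder whose }l_1\text{ norm tends to zero}.$$

Substitute these three terms in (3.5). By (3.4) and Poisson's summation formula, the first contributes

$$\frac1N\sum_\nu\Lambda(\xi_\nu)\{\cos j\xi_\nu-\cos(j+1)\xi_\nu\},$$

which is the increment of the main term of (3.2). Since $\sum g=0$, the second contributes $-(1-1/r)\sum_b\{s(b-j)-s(-j)\}g(b)$. Its $l_1$ norm in $j$ is at most $(1-1/r)\operatorname{var}s\sum_b|bg(b)|$, and this tends to zero because $\operatorname{var}s\leqslant2\rho$. The contribution of the remainder also tends to zero in $l_1$ norm. Thus $\operatorname{var}E\to0$. □

To use Lemma 2, the right side of (3.2) must be cancelled exactly. The positivity of $\Lambda$ makes this possible.

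*Proof of Theorem 3.* Apply Lemma 3 with $T>\beta$, taking also $T>2$ if $\rho=10$. Let $\gamma_0=\frac12\min\Lambda$. Three groups of profiles are used, and all are admissible for large $N$. Since every $Z$ vanishes at $j=0$, only $j\not\equiv0$ need be considered.

The first group consists of copies of the wave with small ripples. Let

$$B=\sum_{\nu=1}^{N-1}(\Lambda(\xi_\nu)-\gamma_0),\qquad\varepsilon^2=\frac{2B}{N\sum_{a=0}^{N-1}s(a)}=O(1/N).$$

For $1\leqslant\nu<N$ and $k=0,1,2,3$, take the profile $h(a)+\varepsilon\cos(a\xi_\nu+k\pi/2)$ with weight $(\Lambda(\xi_\nu)-\gamma_0)/(4B)$. These weights sum to 1. On averaging over $k$ the terms linear in $\varepsilon$ cancel, and the quadratic term is $-\frac12\varepsilon^2(1-\cos j\xi_\nu)\sum s(a)$. By (3.2) the group therefore contributes

$$E(j)+\frac{\gamma_0}N\sum_\nu(1-\cos j\xi_\nu)=E(j)+\gamma_0$$

to $\sum w_lZ_{h_l}(j)$.

The second group removes $E$. Put $y_k=\{E(k)-rE(k+1)\}/(\rho-1)$. Because $E(0)=0$, $\operatorname{var}E\to0$ and $N(r-1)$ is bounded, $\sum_{k=0}^{N-1}|y_k|\to0$. The function $Y(j)=\sum_ky_ks(k-j)$ satisfies $Y(j)-rY(j+1)=(1-\rho)y_j$. Hence $(Y+E)(j)=r(Y+E)(j+1)$, and by periodicity $Y=-E$.

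Let $\eta=\frac12\min(1,T-1)$. For each $k$ with $y_k\neq0$ take the two profiles

$$1+\eta\operatorname{sgn}(y_k)\,\delta_k\pm(T+3)\delta_0,$$

each with weight $|y_k|/(2\eta)$. By (3.1) they contribute in all

$$\sum_ky_k\{s(k-j)-s(k)\}-\sum_k\frac{|y_k|}\eta\{\eta^2s(k)+(T+3)^2\}=-E(j)-\gamma_1,$$

where $\gamma_1$ is independent of $j$ and tends to zero.

The third group is the single profile $4T\delta_0$, for which $Z(j)=-16T^2$. It is given the weight $(\gamma_0-\gamma_1)/(16T^2)$, which is positive for large $N$. The three contributions sum to zero, and every mean has absolute value at most $1+O(1/N)$. Lemma 2 now gives a loop which never terminates, with $T>\beta\kappa$ for large $N$.

It remains to start from $S=I$. The $N$ residuals in the cycle depend continuously on $S_0$, and the inequalities defining admissibility are strict. So $S_0$ may be replaced by a nearby rational matrix without changing the sets of parameters increased. Multiply this matrix by a common denominator, and replace each equation of integer weight $w$ by $w$ copies of weight 1. Neither $\kappa$ nor the values of the residuals are changed by these last two operations.

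Finally let $\rho=10$ and apply either complete algorithm. Every vector $Su$ is orthogonal to the directions of the affine hull. The same is therefore true of every $\lambda$, so $\lambda$ has no effect on the residuals. The third group has the largest value of $|h_l(0)|$, so every residual in the cycle has norm as close to $4T$ as desired. By induction, after the first minimization $K/4$ is always close to $T$, and every increase of $S$ is the next one in the cycle. Thus $K_\infty>4\beta\kappa$. □

Together, Theorems 2 and 3 show that the supremum of $K_\infty/\kappa$ over convex problems with inconsistent linear equations on $R^n$ is exactly $4\sqrt{10}$.

## 4. Unbounded Multipliers: Variation of $\lambda$

Theorem 2 leaves open the case of a general convex problem in which infinitely many small successes drive $\lambda$ to infinity. The accumulated multipliers can then keep a constraint violated while its parameter is increased many times over.

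**Theorem 4.** *There is a constant $C_0>0$ with the following property. For every sufficiently large $m$ divisible by 4, there is a convex problem with $m$ inequality constraints and $\kappa>0$, and there are initial values of $\lambda$ and $S$, such that every minimization in (1.3) is a success and*

$$K_\infty\geqslant C_0(m/\log m)^{1/2}\kappa.$$

*In this problem $F$ is linear, the $c_i$ are linear or quadratic, and $X$ is the product of a simplex and a line.*

The example is again periodic, but the functions $h$ and $s$ are different. Let $N=m/2$, and put

$$k=\lceil10\log_{10}N\rceil,\qquad r=10^{k/N},\qquad L=1/\ln r,$$

so that $L$ is of order $N/\log N$. Let $J$ lie between $4L^{3/2}$ and $5L^{3/2}$. For $1\leqslant a\leqslant N$ define

$$h(a)=\begin{cases}L+a&a\leqslant N/2\\L+a+J&a>N/2,\end{cases}\qquad s(a)=10^{1+\max(0,\,a-N+k-1)}\,r^{-a}, \tag{4.1}$$

and extend both with period $N$. Then $s(N)=1$. Also $rs(a+1)/s(a)$ is 10 for $N-k<a\leqslant N$, and is 1 for $1\leqslant a\leqslant N-k$. Let $\mu$ be the periodic solution of

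$$\mu(a)=\mu(a-1)/r+s(a)h(a), \tag{4.2}$$

which is unique and positive. Summing over a period, put

$$M=\sum_a\mu(a),\qquad G(j)=\sum_a\mu(a)h(a+j).$$

**Lemma 4.** *For large $N$, $J$ can be chosen so that $G(j)>G(0)$ for all $j\not\equiv0$, and $G(0)/M=O(L)$.*

*Proof.* The following estimates are uniform in $J$. By (4.2),

$$\mu(a)=r^{-a}\Big\{\mu(0)+\sum_{b=1}^ar^bs(b)h(b)\Big\}.$$

Taking $a=N$ gives $(1-10^{-k})\mu(0)=\sum_{b=1}^N10^{-\min(N-b,\,k-1)}h(b)$. Since $N=o(J)$, it follows that $\mu(0)=(10/9+o(1))J$. Furthermore

$$\begin{aligned}\mu(a)&=r^{-a}\{\mu(0)+10La+5a(a+1)\}&&1\leqslant a\leqslant N/2,\\ \mu(a)&=O(N^{-4}J)&&N/2<a\leqslant N-k,\\ \mu(a)&\leqslant r^k\{\mu(0)-h(N)\}=(1/9+o(1))J&&N-k<a<N.\end{aligned} \tag{4.3}$$

The second line uses $r^{-N/2}\leqslant N^{-5}$, and the third comes from running (4.2) backwards from $a=N$. Since $r^{-a}=e^{-a/L}$, summation gives

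$$M=(20+o(1))L^3,\qquad G(0)=O(L^4).$$

Let $D=N+J$. Then

$$M-D(\mu(0)+1)=\{20-10J^2/(9L^3)+o(1)\}L^3.$$

The left side is continuous in $J$ and changes sign on the given interval, so $J$ can be chosen to make

$$M=D(\mu(0)+1). \tag{4.4}$$

From the form of $h$,

$$G(j+1)-G(j)=M+J\mu(N/2-j)-D\mu(N-j). \tag{4.5}$$

For $0\leqslant j<N/2$ this is positive, because $\mu(N-j)\leqslant\mu(0)$ by (4.3). Hence $G(j)>G(0)$ for $1\leqslant j\leqslant N/2$.

Next let $1\leqslant b\leqslant L$. By (4.3),

$$\mu(b)\geqslant(1-b/L)\mu(0)+10Lb/e\geqslant\mu(0)+2,\qquad J\mu(N/2+b)=o(1).$$

Thus (4.4) and (4.5) give $G(-b)-G(1-b)\geqslant D-o(1)>0$, and so $G(-b)>G(0)$.

Finally let $L<b<N/2$. For $1\leqslant a\leqslant L$ one has $h(a-b)\geqslant J$ and $\mu(a)\geqslant10La/e$. Therefore $G(-b)\geqslant JL^3$, which exceeds $G(0)$ for large $N$. □

*Proof of Theorem 4.* Put $\gamma=2G(0)/M$ and $H=4h(N-k)+2$, and let $\delta>0$ be small. The variables are a real number $y$ and a point $(x_0,\dots,x_{N-1},x_*)$ of the unit simplex. The problem is to minimize $F=-H\delta y$ subject to

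$$\sum_{j=0}^{N-1}x_jh(j-i)+\gamma x_*\leqslant0,\qquad Hx_i+y^2\leqslant0,\qquad i=0,\dots,N-1. \tag{4.6}$$

These will be called the main and auxiliary constraints, and the $c_i$ are the negatives of their left sides. Clearly $\kappa>0$. The point $x_*=1$, $y=0$ shows that $\kappa\leqslant\gamma=O(L)$.

Number the minimizations $t=0,1,\dots$. Start the auxiliary constraints with parameter $\delta$ and multiplier 0. Start the main constraints with

$$\sigma_i=rs(1-i),\qquad\lambda_i=\mu(-i)-\sigma_ih(-i),$$

recalling that (1.2) is defined for multipliers of either sign. It will be shown by induction that minimization $t$ has the following properties.

1. Its solution is the vertex $x_{t\bmod N}=1$, with $y=y_t$, where $\frac12\geqslant y_0>y_1>\dots>0$.
2. The corrected main multipliers are $r^t\mu(t-i)$.
3. It is a success, and it leaves the main parameters equal to $r^{t+1}s(t+1-i)$. No auxiliary parameter is increased except possibly that with $i\equiv t$.

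For the proposed point put $u=c$ and $\lambda^+=\lambda-Su$. By (1.4) this point is the minimizer if $\lambda^+\geqslant0$ and it minimizes the Lagrangian $F-\lambda^{+T}c$ on $X$. The main components of $\lambda^+$ are $r^t\mu(t-i)$, by the initial choice when $t=0$ and by (4.2) afterwards. The auxiliary components are non-negative.

Let $B_t$ be the sum of these auxiliary components. The Lagrangian is minimized with respect to $y$ when $2yB_t=H\delta$. Since $B_t$ is an increasing function of the proposed $y\geqslant0$, this equation has a unique positive root $y_t$. Moreover $H\delta\leqslant B_0<B_1<\cdots$, so the $y_t$ behave as stated.

As a function of $x$ the Lagrangian is linear. The main constraints contribute $r^tG(j)$ at the vertex numbered $t+j$, and $2r^tG(0)$ at the vertex $x_*=1$. By Lemma 4 the proposed vertex is best, by a margin which is a fixed positive multiple of $r^t$. Each auxiliary parameter has been increased at most once in every $N$ steps, so it is at most $\delta10^{1+t/N}$. The auxiliary multipliers are therefore at most $C\delta r^t$, where $C$ is independent of $t$ and $\delta$. For small $\delta$ they cannot overcome the margin. This proves properties 1 and 2.

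The residual has norm $H+y_t^2$, so the minimization is a success. No parameter is increased when $t=0$, because $K=\infty$. For $t\geqslant1$ the threshold is $(H+y_{t-1}^2)/4$, which lies strictly between $h(N-k)$ and $h(N-k+1)$. The parameters increased are thus the auxiliary one with $i\equiv t$, and the main ones with $t-i\equiv N-k+1,\dots,N$. Property 3 follows from (4.1).

Hence $K_\infty\geqslant H>4J\geqslant16L^{3/2}$, whereas $\kappa=O(L)$. □

## 5. Non-convex Problems and Discussion

Without convexity Lemma 1 fails, since the minimizer can jump to a distant point at which the newly weighted constraints are satisfied. The constant $\sqrt\rho$ of Theorem 1 must then be replaced by

$$\Gamma_m(\rho)=\left(\frac{\rho-1}{\rho^{1/m}-1}\right)^{1/2}.$$

**Theorem 5.** *For any problem (1.1), convex or not, the loop (2.3) with global minimization terminates whenever $T>\Gamma_m(\rho)\kappa$. For every $m$ and $\rho>1$ this constant is best possible.*

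*Proof.* Suppose that the loop never terminates. Then $\det S_t\geqslant\rho^{t-1}\det S_1$, so $W_t$ is at least a constant multiple of $\rho^{t/m}$. By (1.4),

$$\Psi(\lambda,S_t)\geqslant\Psi(\lambda,S_1)+\tfrac12u_t^T(S_t-S_1)u_t.$$

Keep only the terms with $|u_i|\geqslant T$ and use (2.1). For any $v$ with $p(v)<\infty$ this gives

$$T^2(W_{t+1}-W_t)/(\rho-1)\leqslant\|v\|^2W_t+\text{const}. \tag{5.1}$$

Comparing rates of growth shows that $\rho^{1/m}\leqslant1+(\rho-1)\|v\|^2/T^2$. Hence $T\leqslant\Gamma_m(\rho)\kappa$.

Conversely let $T<\Gamma_m(\rho)$. Take $F=0$, $\lambda=0$ and the equations $c(x)=x=0$. Let $X$ consist of $(1,\dots,1)$ and the $m$ coordinate vectors multiplied by $T$, so that $\kappa\leqslant1$. Start from $S=\operatorname{diag}(1,r,\dots,r^{m-1})$ with $r=\rho^{1/m}$. Since $T^2<\operatorname{tr}S$, the minimizer is the multiple of the coordinate vector with the least parameter. Increasing that parameter multiplies $S$ by $r$, apart from a cyclic permutation, and the same step recurs for ever. □

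The discrete set in this example is inessential. One may instead take $X=R$ and let $c$ be a smooth curve through the $m+1$ points, each point of which is componentwise at least as large as one of them.

The same argument shows that Theorem 4 is within a factor of order $(\log m)^{1/2}$ of the worst case for runs of its kind. Suppose that (1.3) is applied to a convex problem, that all late minimizations are successes, and that $T=K_\infty/4>0$. Let $\omega(\lambda)=\inf_v\{p(v)-\lambda^Tv\}$. Because $\lambda_{t+1}$ is a subgradient of $p$ at $u_t$,

$$\omega(\lambda_{t+1})-\omega(\lambda_t)\geqslant u_t^TS_tu_t.$$

Sum these inequalities over the late steps, and use $\omega(\lambda)\leqslant p(v)-\lambda^Tv$ and $2v^TSu\leqslant v^TSv+u^TSu$. The result is

$$\sum_{j\leqslant t}u_j^TS_ju_j\leqslant\|v\|^2A_t+\text{const},\qquad A_t=\sum_{j\leqslant t}W_j.$$

The left side is at least $T^2W_{t+1}/9-\text{const}$. Thus (5.1) holds with $A_t$ in place of $W_t$, and $K_\infty\leqslant4\Gamma_m(10)\kappa$.

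The results for $\rho=10$ are collected in Table 1.

**Table 1.** *Worst case ratios to the least violation $\kappa$*

| Problem | Process | Ratio | Worst case |
|---|---|---|---|
| Convex, linear equations on $R^n$ | Either algorithm | $K_\infty/\kappa$ | $4\sqrt{10}$ (supremum over $m$) |
| Convex, with $\lambda$ bounded | Either algorithm | $K_\infty/\kappa$ | at most $4\sqrt{10}$ |
| Convex, successes only | Algorithm (1.3) | $K_\infty/\kappa$ | between orders $(m/\log m)^{1/2}$ and $m^{1/2}$ |
| Convex | Loop (2.3), not terminating | $T/\kappa$ | $\sqrt{10}$ (supremum over $m$) |
| General | Loop (2.3), not terminating | $T/\kappa$ | $\Gamma_m(10)$, about $1.98\sqrt m$ for large $m$ |

Two practical points follow. The first is that the behaviour in Theorem 4 is easily prevented. If a success is required to give $\|u\|<0.99K$, say, then $K_\infty>0$ implies that there are only finitely many successes. The multipliers are then bounded, and the proof of Theorem 2 gives (2.6) for every convex problem.

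The second concerns the value $\Psi(\lambda,S)$, which Fletcher noted was available but unused in his algorithms. Suppose that an upper bound $U$ is known for $p(v)-\lambda^Tv$ at some $v$ with $\|v\|=\kappa$. Then (2.1) gives the computable bound

$$\kappa^2\geqslant2\{\Psi(\lambda,S)-U\}/\operatorname{tr}S.$$

If the loop (2.3) fails to terminate on a convex problem, (2.5) shows that the right side has lower limit at least $T^2/\rho$. The failures therefore prove that the problem is infeasible, and in the limit they certify that $\kappa\geqslant T/\sqrt\rho$.

Some questions remain. The worst case has not been determined for general convex runs which contain infinitely many successes and infinitely many failures. Theorem 4 has been proved only for Fletcher's version of the algorithm, and with specially chosen starting values. The effect of inexact or merely local minimization has not been examined.
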